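\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{alg}{Algorithm}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Corr}{\operatorname{Corr}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\hU}{\widehat U}
\newcommand{\hY}{\widehat Y}
\newcommand{\eps}{\varepsilon}

\title{Diverse Multiplex Networks with Many Communities:\\
A Sharp Low-Degree Threshold for Unknown\\ Gaussian Connection Matrices}
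\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the DIMPLE model of Pensky and Wang, groups of layers share their communities, but every layer has its own unknown matrix of block probabilities. We ask how weak such layers can be before efficient recovery fails. We consider a fixed number of layers on $n$ nodes, with $n^{\eps}\le K\le n^{1/2-\eps}$ equiprobable communities. Within a layer, expected degrees are equal and at least of order $Kn^{\eps}$, block probabilities are at most a constant times their average, and the signal-to-noise ratio is bounded.

Let $Q_l$ be the standardized block matrices of a given group. We give a polynomial-time algorithm that does not know them and weakly recovers the community subspace whenever a positive fraction of the eigenvalues of $\sum_l Q_l\otimes Q_l$ exceed one in modulus by a fixed margin. Under a homogeneity condition, it recovers all communities exactly. For centered Gaussian $Q_l$ with zero row sums, we prove a matching lower bound for all polynomial estimators of degree $n^{\delta}$. The threshold is therefore set by the edge of the bulk of this spectrum, and not by the top eigenvalue that the Kesten--Stigum criterion suggests.

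For $L$ Gaussian layers of equal strength $\lambda$, the threshold is $\lambda^2R_L=1$, where $R_L\in[2\sqrt L,2\sqrt L+2]$ is the growth constant of the meander polynomials. If the block matrices are disclosed, weak recovery takes polynomial time as soon as $\lambda^2(L+1)>1$, a strictly weaker condition for every $L\ge6$.
\end{abstract}

\noindent{\bf Keywords:} Multiplex Network, Stochastic Block Model, Kesten--Stigum Threshold, Low-Degree Polynomials, Free Probability

\section{Introduction}

\subsection{Multiplex networks with diverse layers}

A multiplex network records several relations on one set of nodes. \citet{PW} proposed the DIverse MultiPLEx (DIMPLE) model, which groups layers by their communities alone and lets the connection probabilities change freely from layer to layer. This freedom makes the layers hard to combine. Adding adjacency matrices can cancel the signal, so Pensky and Wang add their squares, and they leave open whether more elaborate procedures gain anything.

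Behind this choice lies a basic question. How weak can the layers be, if their connection matrices are all different and unknown? For the classical block model, the benchmark for efficient recovery is the Kesten--Stigum (KS) threshold. We show that a different quantity takes its place when the layers are diverse and the communities are numerous.

\subsection{The DIMPLE framework and the main results}\label{sec:model}

There are $L$ layers on the nodes $[n]$, and layer $l$ belongs to an unknown group $m(l)\in[M]$. The community labels $z^{(m)}_i$, $i\in[n]$, $m\in[M]$, are independent and uniform on $[K]$. Given the labels, the symmetric adjacency matrices $A_l$ have zero diagonals and independent entries
\[
A_l(i,j)\sim{\rm Bernoulli}\big(B_l(z_i^{(m)},z_j^{(m)})\big),\qquad i<j,\quad m=m(l),
\]
where $B_l\in[0,1]^{K\times K}$ is symmetric and unknown. Let $\rho_l$ be the average entry of $B_l$, put $\sigma_l^2=\rho_l(1-\rho_l)$, and define
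\begin{equation}\label{eq:Q}
Q_l=\frac{\sqrt n}{K\sigma_l}\,(B_l-\rho_l\one\one^T),\qquad
T^{(m)}=\sum_{m(l)=m}Q_l\otimes Q_l .
\end{equation}
In this scale, the KS condition for one layer with equal expected degrees is $\|Q_l\|>1$.

Let $H=I_K-K^{-1}\one\one^T$. For planted partition layers $Q_l=\mu_lH$, every nonzero eigenvalue of $T^{(m)}$ equals $\sum_l\mu_l^2$, the usual multilayer KS ratio. For diverse layers the eigenvalues spread out, and the direct analogue of the KS ratio is the largest of them.

Our results concern fixed $L$, $n^\eps\le K\le n^{1/2-\eps}$, equal expected degrees with $n\rho_l\ge Kn^\eps$, and bounded $\|Q_l\|$ and $\|B_l\|_\infty/\rho_l$. They are as follows.

\begin{enumerate}
\item Suppose that a positive fraction of the $K^2$ eigenvalues of $T^{(m)}$ exceed one in modulus by a fixed margin. Then a polynomial-time spectral method, applied to the layers of group $m$, weakly recovers their community subspace without knowing the $B_l$. Under a homogeneity condition, it recovers every label (Theorem~\ref{th:upper}). The groups themselves are found first, under a nondegeneracy condition (Theorem~\ref{th:between}).

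\item This criterion is sharp when the $Q_l$ are Gaussian with zero row sums. If the edge of the limiting spectral distribution of $T^{(m)}$ is at most one, every polynomial of degree $n^\delta$ in the data has vanishing correlation with the communities. Above that point, degree $O(\log n)$ suffices (Theorem~\ref{th:sharp}). A planted partition component may be added to any layer with $n\rho_l\ge K^2n^\eps$.

\item For $L$ centered Gaussian layers of equal strength, this edge is given by the growth rate of meander polynomials and is asymptotic to a multiple of $\sqrt L$. An algorithm that is told the $B_l$ instead gains a factor of at least $L+1$ (Theorem~\ref{th:oracle} and Corollary~\ref{cor:meander}). For $L\ge6$ there is thus a range of signal strengths in which weak recovery is easy with the connection matrices and low-degree hard without them.
\end{enumerate}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:not} fixes notation. Section~\ref{sec:fit} presents the algorithms and Section~\ref{sec:theory} the theorems. Section~\ref{sec:disc} discusses their limits, and Section~\ref{sec:app} contains the proofs.

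\subsection{Motivation and related work}\label{sec:related}

The KS threshold was predicted by \citet{DKMZ} and attained for every fixed $K$ by \citet{AS}. \citet{CMSW} showed that it remains the low-degree threshold of a single planted partition with $K\le n^{1/2-\eps}$. For several layers, sharp thresholds are known with two communities \citep{MN,GHL}, and \citet{Li} gives evidence for the generalized KS threshold with $n^{o(1)}$ communities. In the planted partition models of these papers, a layer is described by a few numbers and the block matrices commute, so the two spectral quantities that we separate coincide.

A second line of work allows unknown and varying block matrices. \citet{LL} introduced the bias-adjusted sum of squares, for which the signal accumulates as $\sqrt L$. For two communities and $L\to\infty$, \citet{LZZ} showed that this rate is low-degree optimal up to logarithms. They also observed that it improves to $L$ when the types of the layers are disclosed. \citet{Ag} determined the order of the threshold for a common subspace of bounded rank in Gaussian noise. \citet{Pe} reached the $\sqrt L$ rate, up to logarithms, for clustering the layers of a generalized DIMPLE model.

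These results locate thresholds up to constant or logarithmic factors, so they cannot exhibit a cost of unknown matrices at a fixed $L$. To our knowledge, no sharp threshold was known for unknown noncommuting block matrices of growing size. Our random model is modeled on the simulations of \citet{PW}, where the entries of each $B_l$ are drawn at random.

We borrow several tools. The polynomials in Algorithm~\ref{alg:sub} are the free Wick products, which play the role of the self-avoiding walk counts of \citet{Ma}. Their noise is controlled by the inequality of \citet{Bo} and by the theory of \citet{BBH} and \citet{BH}. The lower bound starts from the cumulant method of \citet{SW}, written in the dual form of \citet{SoW}. Its main new step is Lemma~\ref{lem:unfold}, which adapts the classical tour of a spanning tree from map enumeration. The operator behind Theorem~\ref{th:oracle} is of the linearized message passing type studied by \citet{BCSH} and \citet{YSL}. Meander polynomials and their matrix models are treated by \citet{DGG}.

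\subsection{Notations}\label{sec:not}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the operator, Frobenius and entrywise maximum norms. The matrix $\off(X)$ is $X$ with its diagonal set to zero, and $\tr=K^{-1}\Tr$ on $K\times K$ matrices. Positive constants $c,C$ do not depend on $n$ and may change from line to line. ``With high probability'' (whp) means with probability tending to one.

For a given group, $Z\in\{0,1\}^{n\times K}$ is the membership matrix, $n_a$ is the size of community $a$, and $V=Z(Z^TZ)^{-1/2}$. A matrix $\hU\in\RR^{n\times r}$ with orthonormal columns \emph{weakly recovers} $V$ if, whp,
\[
r\le CK\qquad\text{and}\qquad\|\hU^TV\|_F^2\ge cK .
\]
For a random subspace of that dimension, $\|\hU^TV\|_F^2$ is only of order $K^2/n$.

A \emph{word} $w=w_1\cdots w_k$ is a sequence of layers from one group. We write $|w|=k$ and $Q_w=Q_{w_1}\cdots Q_{w_k}$, and likewise for other families.

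The full Fock space has an orthonormal basis $(e_w)$ indexed by words. Put $\ell_le_w=e_{lw}$, $s_l=\ell_l+\ell_l^*$ and $\tau(\cdot)=\langle e_\emptyset,\cdot\,e_\emptyset\rangle$. The $s_l$ are free semicircular variables, and $\tau(s_w)$ counts the noncrossing pairings of the positions of $w$ that match equal letters \citep{NS}.

\section{Fitting the DIMPLE model}\label{sec:fit}

As in \citet{PW}, $K$ is known. Put
\[
Y_l=\frac{A_l-\rho_l(\one\one^T-I)}{\sigma_l\sqrt n}.
\]
Let $\hat\rho_l$ be the edge density of layer $l$, and define $\hat\sigma_l$ and $\hY_l$ by substituting $\hat\rho_l$ for $\rho_l$.

\subsection{Between-layer clustering}

In our regime the leading eigenvectors of a single layer may carry no signal, so we compare layers without estimating their subspaces.

\begin{alg}[Between-layer clustering]\label{alg:between}
Join layers $l\ne l'$ if $\langle\off(\hY_l^2),\off(\hY_{l'}^2)\rangle>\sqrt K$. Output the connected components.
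\end{alg}

\subsection{Fitting invariant subspaces in groups of layers}

Define polynomials in noncommuting variables $x=(x_l)$ by $\Phi_\emptyset=1$ and
\begin{equation}\label{eq:wick}
\Phi_{lw}(x)=x_l\Phi_w(x)-\one\{w_1=l\}\,\Phi_{w_2\cdots w_{|w|}}(x),
\end{equation}
where the last term is absent for $w=\emptyset$. Sums of layers and sums of bias-adjusted squares are combinations of $\Phi_l=x_l$ and $\Phi_{ll}=x_l^2-1$. We use all words of a fixed length.

By induction, $\Phi_w(s)=\sum_{j=0}^k\ell_{w_1}\cdots\ell_{w_j}\ell^*_{w_{j+1}}\cdots\ell^*_{w_k}$ for $|w|=k$. Hence
\begin{equation}\label{eq:boz}
\tau\big(\Phi_u(s)^*\Phi_w(s)\big)=\one\{u=w\},\qquad
\Big\|\sum_{|w|=k}\theta_w\Phi_w(s)\Big\|\le(k+1)\|\theta\|.
\end{equation}
The inequality is due to \citet{Bo}. It holds because the terms with a given $j$ add up to an operator whose norm is that of $\theta$ reshaped into a matrix. So the noise in such a polynomial grows only linearly in $k$. Above the threshold, the signal grows exponentially for a suitable $\theta$.

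\begin{alg}[Subspace estimation]\label{alg:sub}
The input is a group of layers and an odd integer $k$.
\begin{enumerate}
\item Fix a finite $1/2$-net $\cN$ of the unit sphere of coefficient vectors $(\theta_w)_{|w|=k}$.
\item For $\theta\in\cN$, form $S_\theta=\sum_{|w|=k}\theta_w\Phi_w(\hY)$. Let $U_\theta$ consist of its right singular vectors with singular values above $k+2$.
\item Output an orthonormal basis $\hU$ of the joint span of the $U_\theta$.
\end{enumerate}
\end{alg}

The net is very large, but its size does not depend on $n$. The running time is therefore polynomial in $n$ for fixed $k$ and $L$.

\subsection{Within-layer clustering}

\begin{alg}[Within-layer clustering]\label{alg:within}
Split $[n]$ into $4(k+1)$ fixed parts of nearly equal size. For each union $J$ of two parts, do the following.
\begin{enumerate}
\item Run Algorithm~\ref{alg:sub} on the network induced on $J^c$. Take $\hU$, $\hat\rho_l$ and $\hat\sigma_l$ from this network.
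\item Obtain $\widetilde U$ from $\hU$ by setting to zero all rows of squared norm above $K^2\log n/n$.
\item For $j\in J$, form $x_j$ by stacking, over the layers of the group, the vectors
\[
\widetilde U^T\big(A_l(J^c,j)-\hat\rho_l\one\big)\big/\big(\hat\sigma_l\sqrt K\big).
\]
\item Join $j,j'\in J$ if $|\langle x_j-x_{j'},x_i\rangle|\le1/\log n$ for all $i\in J\setminus\{j,j'\}$.
\end{enumerate}
Output the connected components of the resulting graph on $[n]$.
\end{alg}

\section{Theoretical analysis}\label{sec:theory}

\subsection{Assumptions}

Throughout, $L$, $\eps>0$ and $C_0\ge1$ are fixed and $n\to\infty$.

\medskip\noindent{\bf A1.} $n^\eps\le K\le n^{1/2-\eps}$, and $Kn^{\eps-1}\le\rho_l\le1/2$ for all $l$.

\smallskip\noindent{\bf A2.} $Q_l\one=0$, $\|Q_l\|\le C_0$ and $\|B_l\|_\infty\le C_0\rho_l$ for all $l$.

\smallskip\noindent{\bf A3.} $\tr(Q_l^2Q_{l'}^2)\ge1/C_0$ whenever $l\neq l'$ are in the same group.

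\smallskip\noindent{\bf A4.} For every fixed word $w$, $\max_{a\ne b}|y_{ab}^TQ_wy_{ab}-\tr Q_w|\to0$, where $y_{ab}=(e_a-e_b)/\sqrt2\in\RR^K$.

\medskip
The identity $Q_l\one=0$ says that all communities have the same expected degree, as is customary in work on the KS threshold. The bound on $\|Q_l\|$ places the model at the critical scale. Assumption A3 is used only to group the layers. Assumption A4 says that no pair of communities is atypical, and it is used only for exact recovery. The $B_l$ need not be well conditioned or of full rank.

\subsection{The between-layer clustering error}

\begin{thm}\label{th:between}
Under A1--A3, Algorithm~\ref{alg:between} recovers the groups of layers exactly, whp.
\end{thm}

We may therefore analyze each group as if it were known.

\subsection{The subspace fitting and within-layer clustering errors}

\begin{thm}\label{th:upper}
Let A1 and A2 hold. Suppose that, for a group $m$ and a fixed $\eta>0$,
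\begin{equation}\label{eq:super}
T^{(m)}\text{ has at least }\eta K^2\text{ eigenvalues of modulus at least }1+\eta .
\end{equation}
Fix an odd $k\ge k_0(\eta,L,C_0)$. Then Algorithm~\ref{alg:sub}, applied to this group, weakly recovers $V$. If A4 also holds, Algorithm~\ref{alg:within} recovers the communities of the group exactly, whp.
\end{thm}

\subsection{The sharp threshold for random connection matrices}

Fix real numbers $\mu_l$ and $\lambda_l\ge0$ with $\mu_l^2+\lambda_l^2>0$. Let $G_1,\dots,G_L$ be independent centered symmetric Gaussian matrices, independent of the labels, with
\[
\Cov\big(G_l(a,b),G_l(a',b')\big)=(\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'})/K .
\]
In the \emph{Gaussian DIMPLE model}, $B_l$ is defined through \eqref{eq:Q} by
\begin{equation}\label{eq:gauss}
Q_l=H(\mu_lI+\lambda_lG_l)H .
\end{equation}
We assume A1, and also $n\rho_l\ge K^2n^\eps$ for layers with $\mu_l\ne0$. To obtain valid probabilities, we condition on the event
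\[
\mathcal E=\Big\{\max_l\|G_l\|_\infty\le n^{\eps/4}/\sqrt K\Big\},\qquad \PP(\mathcal E^c)\le2LK^2e^{-n^{\eps/2}/4}.
\]
On $\mathcal E$, every entry of $B_l$ is $\rho_l(1+O(n^{-\eps/4}))$. The parameter $\mu_l$ measures assortativity and $\lambda_l$ measures diversity.

Fix a group, write $z$ for its labels, and put
\begin{equation}\label{eq:R}
a_l=\mu_l+\lambda_ls_l,\qquad R=\Big\|\sum_la_l\otimes a_l\Big\|,\qquad \mathfrak m_k=\sum_{|w|=k}\tau(a_w)^2 ,
\end{equation}
where $l$ runs over the group. The $\mathfrak m_k$ are the moments of $\sum_la_l\otimes a_l$ under the faithful state $\tau\otimes\tau$. Therefore $\mathfrak m_k\le R^k$ and $\mathfrak m_{2k}^{1/2k}\to R$. As the proof shows, they are also the limiting moments of $T^{(m)}$, so $R$ is the edge of its bulk.

Following \citet{SW} and \citet{CMSW}, we measure the power of polynomial estimators by
\[
\Corr_D=\sup_{\deg f\le D}\frac{\EE[f(A_1,\dots,A_L)\,x]}{\sqrt{\EE f^2}},\qquad
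x=\frac{K\one\{z_1=z_2\}-1}{\sqrt{K-1}} .
\]
Here $\EE x=0$ and $\EE x^2=1$. The polynomial $f$ may depend on the groups and on $\rho_l,\mu_l,\lambda_l$, but not on the $G_l$.

\begin{thm}\label{th:sharp}
In the Gaussian DIMPLE model the following hold.
\begin{enumerate}
\item[(i)] If $R>1$, Algorithms~\ref{alg:between}--\ref{alg:within} with a large enough fixed odd $k$ recover the communities of the group exactly, whp. Moreover, $\Corr_{C\log n}\ge c$ for large $n$.
\item[(ii)] If $R\le1$, there is $\delta=\delta(\eps)>0$ such that $\Corr_{n^\delta}^2\le n^{-1/2}$ for large $n$. If $R<1$, then $\Corr_{n^\delta}^2\le CK/n$.
\end{enumerate}
\end{thm}

When all $\lambda_l=0$, we get $R=\sum_l\mu_l^2$, the KS ratio. For one layer, $R=(|\mu_1|+2\lambda_1)^2$, which is again the KS ratio. The new behavior requires several diverse layers.

\begin{rem}[The barrier is not statistical]
Exhaustive search weakly recovers $V$ from one layer, whatever the value of $R$. Maximize $\|V'^TY_lV'\|_F$ over the bases $V'$ of partitions into $K$ classes of size at least $n/(2K)$, and let $W_l=Y_l-\EE(Y_l\mid z,B_l)$. For $\|F\|_F=1$, the sum $\langle V'FV'^T,W_l\rangle$ has variance at most $C/n$ and summands bounded by $CK/(n\sqrt{n\rho_l})$. Apply Bernstein's inequality and a union bound over $K^n$ partitions and a net of $5^{K^2}$ matrices $F$. Whp,
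\[
\max_{V'}\|V'^TW_lV'\|_F\le C\sqrt{\log n}+CK\log n/\sqrt{n\rho_l}=o(\sqrt K).
\]
Since $\|Q_l\|_F^2\ge cK$ whp, Lemma~\ref{lem:basic}(a) shows that the maximizer has $\|V'^TV\|_F^2\ge cK$.
\end{rem}

\subsection{The cost of not knowing the connection matrices}

The map $\psi(X)=\sum_la_lXa_l$ is bounded and self-adjoint on $L^2(\tau)$. Let $\overline R$ be the right endpoint of the support of its spectral measure at the vector $1$.

\begin{thm}\label{th:oracle}
In the Gaussian DIMPLE model, let $\overline R>1$. There is a polynomial-time algorithm that, given the model parameters and the matrices $B_l$ of the group, weakly recovers $V$.
\end{thm}

A \emph{meandric system} of order $j$ consists of two noncrossing pairings of $2j$ points on a line, one drawn above the line and one below. Together they form closed loops. The meander polynomial $\mathfrak M_j(L)$ is the sum of $L^{\#\text{loops}}$ over all such systems.

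\begin{cor}\label{cor:meander}
In the Gaussian DIMPLE model, consider a group of $L$ layers with $\mu_l=0$ and $\lambda_l=\lambda$. Then
\[
R=\lambda^2R_L,\qquad R_L=\lim_{j\to\infty}\mathfrak M_j(L)^{1/2j}\in[2\sqrt L,\,2\sqrt L+2],\qquad \overline R\ge\lambda^2(L+1).
\]
For $L\ge6$, the interval $1/(L+1)<\lambda^2\le1/R_L$ is nonempty. On it, weak recovery takes polynomial time if the $B_l$ are known, while $\Corr_{n^\delta}\to0$ if they are not.
\end{cor}

If $\varsigma^2$ denotes the variance of an off-diagonal entry of $B_l$, the threshold reads, to leading order, $n\varsigma^2R_L=K\rho_l(1-\rho_l)$.

\section{Discussion}\label{sec:disc}

The two thresholds have a simple interpretation. A path whose edges lie in the layers $w_1,\dots,w_k$ transmits the label of its starting point through the matrix $Q_w$. An observer who knows this matrix can use all of it, and the total signal is $\sum_w\tr(Q_w^TQ_w)$. An observer who does not know it can use the part that is invariant under relabeling of the communities, which gives $\sum_w(\tr Q_w)^2$. Theorem~\ref{th:sharp} shows that, in the Gaussian model, the growth rate of the second sum decides what low-degree polynomials can do.

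The results have limits. The lower bound is a theorem about polynomials. It is standard evidence of computational hardness, but it does not rule out every polynomial-time algorithm. Its proof uses Gaussian block matrices, equal expected degrees and block probabilities close to $\rho_l$, so it does not cover the uniform entries simulated by \citet{PW}. We do not prove that $\overline R=1$ is the exact threshold for known matrices, and we do not treat $K\gg\sqrt n$ or growing $L$. Finally, Algorithm~\ref{alg:sub} is designed to reach the threshold, and we make no claim about its practical performance.

\section{Appendix: proofs}\label{sec:app}

Call the labels \emph{balanced} if $|Kn_a/n-1|\le n^{-1/8}$ for all $a$. By Chernoff's bound, this fails with probability at most $e^{-n^c}$. Unless stated otherwise, we condition on balanced labels and on the $B_l$, and we put $W_l=Y_l-\EE Y_l$. From Section~\ref{sec:pf2} on, we consider one group and write $[L]$ for its layers. The lemmas are proved in Section~\ref{sec:lemmas}.

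We use two results of \citet[Theorems 3.25 and 2.14, arXiv numbering]{BH} in the following special cases. Call a sequence of symmetric $d\times d$ random matrices $X$, with $d\to\infty$, \emph{regular} if three conditions hold for some fixed $c,C>0$: $X-\EE X$ is a sum of independent centered symmetric matrices of norm at most $d^{-c}$; the covariance matrix of the entries of $X$ has norm at most $d^{-c}$; and $\|\EE(X-\EE X)^2\|\le C$.

\begin{enumerate}
\item[(F1)] For each $N$, let $X_1^N,\dots,X_L^N$ be independent, centered and regular, of dimension $d_N\ge N$, with $\|\EE(X_l^N)^2-I\|\to0$. Then $\|p(X^N)\|\to\|p(s)\|$ almost surely, for every noncommutative polynomial $p$.
\item[(F2)] If $X$ is regular, then $\lambda_{\max}(X)\le1+\lambda_{\max}\big(\EE X+\EE(X-\EE X)^2\big)+o_P(1)$.
\end{enumerate}

The cited form of (F2) is $\lambda_{\max}(X)\le\lambda_{\max}(X_{\rm free})+o_P(1)$. Here $X_{\rm free}=\EE X\otimes1+\mathcal L+\mathcal L^*$, where $\mathcal L=\sum_iD_i\otimes\ell_i$ for symmetric matrices $D_i$ with $\sum_iD_i^2=\EE(X-\EE X)^2$. Our form follows from $\mathcal L+\mathcal L^*\le1+\mathcal L^*\mathcal L$, which is the easy half of the formula of \citet{Le}.

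\subsection{Proof of Theorem~\ref{th:between}}

\begin{lem}\label{lem:basic}
The following hold uniformly over balanced labels and matrices satisfying A1 and A2.
\begin{enumerate}
\item[(a)] $\EE Y_l=\off(V\widetilde Q_lV^T)$ with $\|\widetilde Q_l-Q_l\|=o(1)$, and $\|VXV^T\|_\infty\le C\|X\|K/n$ for all $X$. In particular, $\|Y_l-W_l-VQ_lV^T\|=o(1)$.
\item[(b)] The entries of $W_l$ are bounded by $C/\sqrt{n\rho_l}$. Their variances are at most $C/n$ and sum to $1+o(1)$ in every row.
\item[(c)] For a fixed polynomial $p$ and fixed $\eta'>0$, $\PP(\|p(W)\|>\|p(s)\|+\eta')\le1/n$ for large $n$.
\item[(d)] $\hat\rho_l-\rho_l=o_P(\sqrt{\rho_l/n})$, and $\hY_l=\gamma_l\big(Y_l-\beta_l(\one\one^T-I)/(n-1)\big)$ with scalars $\gamma_l=1+o_P(1)$ and $\beta_l=o_P(1)$.
\end{enumerate}
\end{lem}

Put $\Theta_l=\off(Y_l^2)$, so that $\EE\Theta_l=\off((\EE Y_l)^2)$. For a fixed symmetric $F$ with zero diagonal,
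\[
\langle F,\Theta_l-\EE\Theta_l\rangle=2\langle F\,\EE Y_l,W_l\rangle+2\sum_{i<j}\sum_hF(i,j)W_l(i,h)W_l(h,j).
\]
The products in the last sum are uncorrelated, so the second moment of the left side is at most $C\|F\|_F^2/n$. In particular, $\EE\|\Theta_l\|_F^2\le Cn$. Apply the bound to layer $l$ with $F=\Theta_{l'}$, and to layer $l'$ with $F=\EE\Theta_l$. This gives
\[
\langle\Theta_l,\Theta_{l'}\rangle=\langle\EE\Theta_l,\EE\Theta_{l'}\rangle+O_P(1).
\]
By Lemma~\ref{lem:basic}(a), $\|\EE\Theta_l-V\widetilde Q_l^2V^T\|_F=O(K/\sqrt n)=o(1)$. Hence, with $V$ and $V'$ the bases of the two layers,
\[
\langle\Theta_l,\Theta_{l'}\rangle=\langle V\widetilde Q_l^2V^T,V'\widetilde Q_{l'}^2V'^T\rangle+o_P(\sqrt K).
\]

Within a group, the main term is at least $cK$ by A3. Across groups, it is at most $C\|V^TV'\|_F^2\le C(K/n)^2\sum_{a,b}n_{ab}^2$, where $n_{ab}$ counts the nodes with labels $a$ and $b$. Averaging over the labels gives $\EE\sum n_{ab}^2\le n+n^2/K^2$, so this term is $O_P(1)$.

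Finally, $(\one\one^T-I)/(n-1)$ has nuclear norm $2$, and $\|Y_l\|=O_P(1)$. By Lemma~\ref{lem:basic}(d), $\gamma_l^{-2}\off(\hY_l^2)-\Theta_l$ has nuclear norm $o_P(1)$. Passing from $Y$ to $\hY$ thus changes the statistic by a factor $1+o_P(1)$ and an additive $o_P(1)$. \qed

\subsection{Proof of Theorem~\ref{th:upper}}\label{sec:pf2}

\begin{lem}\label{lem:iso}
Under A1 and A2, for every fixed polynomial $p$ and word $w$,
\[
\|V^Tp(W)V-\tau(p(s))I\|=o_P(1),\qquad\|V^T\Phi_w(Y)V-Q_w\|=o_P(1).
\]
\end{lem}

\noindent{\bf Dimension.} By Lemma~\ref{lem:basic}, $S_\theta$ is the sum of $\sum_w\theta_w\Phi_w(W)$, a matrix of rank at most $CK$, and a matrix of norm $o_P(1)$. The first summand has norm at most $k+3/2$ whp, by \eqref{eq:boz} and Lemma~\ref{lem:basic}(c). So, whp, $\|S_\theta\|\le C$ for all $\theta\in\cN$, and $\hU$ has at most $CK$ columns.

\medskip\noindent{\bf Overlap.} For a unit vector $y\in\RR^K$, put
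\[
\Lambda(y)=\sum_{|w|=k+1}(y^TQ_wy)^2,\qquad\Lambda_0=4LC_0^2(k+3)^2 .
\]
Suppose that $\Lambda(y)\ge\Lambda_0$. Then the vector $(y^TQ_wQ_ly)_{|w|=k}$ has norm at least $2C_0(k+3)$ for some $l$. Its inner product with some $\theta\in\cN$ is at least $C_0(k+3)$. By Lemma~\ref{lem:iso} and the definition of $U_\theta$,
\[
C_0(k+3)-o_P(1)\le\|S_\theta VQ_ly\|\le(k+2)C_0+\|S_\theta\|\,\|U_\theta^TVQ_ly\| .
\]
The error term does not depend on $y$. Thus, whp,
\begin{equation}\label{eq:local}
\max_{\theta,l}\|U_\theta^TVQ_ly\|\ge c\quad\text{for all unit $y$ with }\Lambda(y)\ge\Lambda_0 .
\end{equation}

Since $k+1$ is even, \eqref{eq:super} gives, for $k\ge k_0$,
\begin{equation}\label{eq:mom}
\sum_{|w|=k+1}(\tr Q_w)^2=K^{-2}\Tr\big[(T^{(m)})^{k+1}\big]\ge\eta(1+\eta)^{k+1}\ge4\Lambda_0 .
\end{equation}
By Jensen's inequality, the average of $\Lambda(e_a)$ over $a\in[K]$ is at least $4\Lambda_0$. Since $\Lambda\le(LC_0^2)^{k+1}$, at least $cK$ indices $a$ have $\Lambda(e_a)\ge\Lambda_0$. Summing the square of \eqref{eq:local} over them and using $\|Q_l\|\le C_0$, we obtain
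\begin{equation}\label{eq:weak}
\sum_{\theta\in\cN}\|U_\theta^TV\|_F^2\ge cK .
\end{equation}
As $|\cN|$ is bounded, this proves weak recovery.

\medskip\noindent{\bf Exact recovery.} There are boundedly many sets $J$, and each pair of nodes lies in one of them. It suffices to show that, for a fixed $J$, all decisions are correct whp.

Use primes for the network on $J^c$. It satisfies A2, and A1 with $\eps/2$. It has $Q_l'=\sqrt{n'/n}\,Q_l$, where $(n'/n)^{k+1}\ge1/2-o(1)$. By A4 and \eqref{eq:mom}, $\Lambda'(y_{ab})\ge\Lambda_0$ for all $a\ne b$. So \eqref{eq:local} applies to all these vectors.

Step 2 removes at most $Cn/(K\log n)$ rows, a vanishing fraction of the size of any community. Hence $\|(\hU-\widetilde U)^TV'\|=o(1)$. Condition on the network on $J^c$ and on all labels. The $x_j$ are then independent, and $\EE x_j=\nu_{z_j}$ depends only on the label of $j$. By \eqref{eq:Q}, balance and Lemma~\ref{lem:basic}(d),
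\[
\max_a\big\|\nu_a-(\hU^TV'Q_l'e_a)_{l\in[L]}\big\|=o_P(1).
\]
Thus, whp, $\|\nu_a\|\le C$ and $\|\nu_a-\nu_b\|\ge c$ for all $a\ne b$.

The vector $\xi_j=x_j-\nu_{z_j}$ is a sum of independent centered vectors whose norms are at most
\[
C\max_l\sqrt{K\log n/(n\rho_l)}\le Cn^{-\eps/2}\sqrt{\log n}.
\]
Its covariance is at most $(C/K)I$ and its dimension is at most $CK$. The vector Bernstein inequality gives $\max_j\|\xi_j\|\le C\sqrt{\log n}$ whp. Now apply the scalar Bernstein inequality to $\langle\xi_j,x_i\rangle$ given $x_i$, and to $\langle\nu_a,\xi_i\rangle$. Whp,
\[
\langle x_j,x_i\rangle=\langle\nu_{z_j},\nu_{z_i}\rangle+O(n^{-\eps/3})\quad\text{for all }i\ne j\text{ in }J .
\]

Nodes with equal labels are therefore joined. Suppose that $z_j=a\ne b=z_{j'}$. Whp every community has at least two nodes in $J$, so we can choose $i,i'\in J\setminus\{j,j'\}$ with labels $a$ and $b$. Then
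\[
\langle x_j-x_{j'},x_i-x_{i'}\rangle=\|\nu_a-\nu_b\|^2+o(1)\ge c,
\]
and $j,j'$ are not joined. \qed

\subsection{Proof of Theorem~\ref{th:sharp}(i)}

Conditioning on $\mathcal E$ does not affect statements that hold whp. On $\one^\perp$, the matrices $HG_lH$ are independent GOE matrices. Hence $\|Q_l\|\le C_0$ outside an event of probability $e^{-cK}$, and $\tr Q_w\to\tau(a_w)$ in probability \citep[Section 5.4]{AGZ}. This gives A2. It also gives A3, because $\tau(a_l^2a_{l'}^2)=\tau(a_l^2)\tau(a_{l'}^2)>0$ for $l\ne l'$.

The law of $(Q_l)$ is invariant under rotations of $\one^\perp$, and $y_{ab}\perp\one$. Concentration on the sphere and a union bound over $a,b$ give A4.

The moments of the spectral distribution of $T^{(m)}$ are $\sum_{|w|=k}(\tr Q_w)^2\to\mathfrak m_k$. The support of the limit law contains a point of modulus $R>1$, so \eqref{eq:super} holds whp for some $\eta>0$. Exact recovery follows from Theorems~\ref{th:between} and~\ref{th:upper}.

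For the bound on $\Corr_D$, expectations are taken over everything. Build $S_\theta$ from $Y$ instead of $\hY$; then \eqref{eq:weak} still holds whp. Let $\mathcal F$ be the event that the labels are balanced, $\|Q_l\|\le C_0$ and $\|W_l\|\le3$ for all $l$. Talagrand's inequality for the convex function $\|W_l\|$ and Lemma~\ref{lem:basic}(b,c) give $\PP(\mathcal F^c)\le e^{-n^c}$. On $\mathcal F$, we have $\|S_\theta\|^2\le C_1$ for a constant $C_1>(k+2)^2$.

By Hoeffding's inequality, a Bernstein polynomial $\varphi$ of a step function, of degree $O(\log n)$, satisfies
\[
0\le\varphi\le1\text{ on }[0,C_1],\qquad\varphi\le\tfrac1n\text{ on }[0,(k+\tfrac74)^2],\qquad\varphi\ge\tfrac12\text{ on }[(k+2)^2,C_1].
\]
Put $F=\sum_{\theta\in\cN}\varphi(S_\theta^TS_\theta)$. Its entries are polynomials of degree $D=O(\log n)$ in the data. Always $\|F\|\le n^{C\log n}$, so $\mathcal F^c$ contributes negligibly to the expectations below.

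On $\mathcal F$, we have $0\preceq F\preceq CI$. By Lemma~\ref{lem:basic}(c), outside a further event of probability $C/n$, each $S_\theta$ has at most $CK$ singular values above $k+7/4$. Therefore $\EE[\one_{\mathcal F}\Tr F]\le CK$ and $\EE\|F\|_F^2\le CK$. By \eqref{eq:weak}, $\Tr(V^TFV)\ge cK$ whp.

Let $\Pi_0=(K/n)\off(ZHZ^T)$. Then $\EE\|\Pi_0\|_F^2\le K$, and $\|\Pi_0-VV^T+\one\one^T/n\|=o(1)$ on $\mathcal F$. Consequently $\EE\langle F,\Pi_0\rangle\ge cK$. Exchangeability of the nodes and the Cauchy--Schwarz inequality give
\[
\EE\langle F,\Pi_0\rangle\le\Corr_D\,\big(\EE\|F\|_F^2\;\EE\|\Pi_0\|_F^2\big)^{1/2}\le CK\Corr_D .
\]
Hence $\Corr_D\ge c$. \qed

\subsection{Proof of Theorem~\ref{th:sharp}(ii)}

In this proof the labels and the block matrices are random. Let $D\le n^\delta$ with $\delta<\eps/4$. The other groups are independent of ours. Averaging $f$ over them preserves $\EE[fx]$ and increases neither its degree nor $\EE f^2$, so we may discard them.

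\medskip\noindent{\bf Step 1: reduction to cumulants.} For $e=(l,\{i,j\})$, put $A_e=A_l(i,j)$, $P_e=B_l(z_i,z_j)$ and
\[
\widetilde A_e=\frac{A_e-\rho_l}{\sigma_l},\qquad
X_e=\frac{P_e-\rho_l}{\sigma_l}=\frac K{\sqrt n}\,Q_l(z_i,z_j),\qquad
\zeta_e=\frac{\sigma_l(A_e-P_e)}{P_e(1-P_e)} .
\]
For a set $\alpha$ of such indices, a superscript $\alpha$ denotes the product over $\alpha$. Let $\kappa_\alpha$ be the joint cumulant of $x$ and $(X_e)_{e\in\alpha}$, and put $u=\sum_{|\alpha|\le D}\kappa_\alpha\zeta^\alpha$.

Given $z$ and $G$, the $\zeta_e$ are independent and centered, with $\EE\zeta_e\widetilde A_e=1$ and $\EE\zeta_e^2\le1+Cn^{-\eps/4}$. For $|\beta|\le D$,
\[
\EE[u\widetilde A^\beta]=\sum_{\alpha\subseteq\beta}\kappa_\alpha\,\EE X^{\beta\setminus\alpha}=\EE[xX^\beta]=\EE[x\widetilde A^\beta].
\]
The middle equality is the moment--cumulant formula, with partitions sorted by the block that contains $x$. The $\widetilde A^\beta$ span the polynomials of degree at most $D$ in the binary data. So $\EE[fx]=\EE[fu]$ for all such $f$, and
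\begin{equation}\label{eq:dual}
\Corr_D^2\le\EE u^2\le2\sum_{|\alpha|\le D}\kappa_\alpha^2 .
\end{equation}

Without conditioning on $\mathcal E$, a product of at most $D+1$ of the variables $x,X_e$ has $L^2$ norm at most $n^{D+1}$. Removing the conditioning therefore changes each moment, each cumulant, and the sum in \eqref{eq:dual} by at most $n^{CD}\PP(\mathcal E^c)^{1/2}=o(1/n)$. From now on, the cumulants are computed with exactly Gaussian $G_l$.

\medskip\noindent{\bf Step 2: diagrams.} Add to $\alpha$ a marked edge $e_0=\{1,2\}$ that represents $x$. We obtain a multigraph $\cG$ with $k=|\alpha|+1$ edges and $v$ nonisolated vertices, together with a coloring $w\in[L]^{k-1}$ of its unmarked edges. Write $\kappa(\cG,w)$ for the cumulant. We bound \eqref{eq:dual} by summing over all $\cG$ and all $w$.

If a vertex $i$ has degree one, averaging over $z_i$ annihilates every moment that contains its edge, because $Q_l\one=H\one=0$. The cumulant then vanishes. So assume that all degrees are at least two, and put $t=k-v\ge0$.

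Call a vertex of degree at least three a \emph{branch vertex}. The degrees of the branch vertices sum to at most $3\sum_i(\deg i-2)=6t$. Cutting $\cG$ at these vertices leaves at most $3t$ paths and some number $h$ of cycles. The cycles are the components without branch vertices. Call these paths and cycles \emph{segments}, and let $d\le\min(k,3t+h)$ be their number.

Given $z$, the variable $x=KH(z_1,z_2)/\sqrt{K-1}$ is constant and the $X_e$ are Gaussian. Their means and covariances come from $\EE Q_l=\mu_lH$ and
\[
\Cov\big(Q_l(a,b),Q_l(a',b')\big)=\frac{\lambda_l^2}K\big[H(a,a')H(b,b')+H(a,b')H(b,a')\big].
\]

A \emph{diagram} $\omega$ is a partition of the edges of $\cG$ into blocks of size one or two, with $e_0$ a singleton, together with a bijection between the endpoints of the two edges of each pair. A singleton $\{i,j\}$ creates a \emph{link} $ij$. A pair with $i\leftrightarrow i'$ and $j\leftrightarrow j'$ creates the links $ii'$ and $jj'$. Links may be loops, which count twice in degrees. For a block $b$, let $F_b$ be the product of $H(z_\cdot,z_\cdot)$ over its links. Let $p$ be the number of pairs, and put
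\[
\wt_w(\omega)=\prod_{\text{singletons }e\ne e_0}|\mu_{w(e)}|\prod_{\text{pairs }\{e,e'\}}\lambda_{w(e)}^2\one\{w(e)=w(e')\}.
\]
By the law of total cumulance \citep{Br}, a joint cumulant is the sum, over partitions, of the joint cumulants of the conditional cumulants of the blocks. Conditioning on $z$ gives
\begin{equation}\label{eq:total}
|\kappa(\cG,w)|\le\frac{K^k}{\sqrt{K-1}\;n^{(k-1)/2}}\sum_\omega\wt_w(\omega)\,K^{-p}\,\big|\kappa(F_b:b\in\omega)\big| .
\end{equation}

The links divide the vertices of $\cG$ into $q$ connected classes. The \emph{quotient} of $\omega$ has these classes as vertices. It has one edge for each pair, joining the class of $i,i'$ to the class of $j,j'$. If the quotient is disconnected, the $F_b$ split into two independent families and their cumulant vanishes. Otherwise we call $\omega$ \emph{connected}, and define its \emph{defect} $g=p-q+1\ge0$. Let $N_g(w)$ be the total weight of the connected diagrams of defect $g$.

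\begin{lem}\label{lem:cum}
For every diagram, $|\kappa(F_b:b\in\omega)|\le4^td^dK^{q-v}$.
\end{lem}

\begin{lem}\label{lem:unfold}
If a connected diagram of defect $g$ exists, then $h\le2g+1$. Moreover,
\[
\Big(\sum_{w\in[L]^{k-1}}N_g(w)^2\Big)^{1/2}\le(3k^2)^{3t+4g+1}\,\mathfrak m_{k-1}^{1/2}.
\]
\end{lem}

The point of Lemma~\ref{lem:unfold} is that, for fixed $t$ and $g$, it loses only a polynomial factor in $k$. This preserves the exact exponential rate $R$.

\medskip\noindent{\bf Step 3: summation.} We have $k-p+q-v=t+1-g$. Combine \eqref{eq:total}, the two lemmas, $\mathfrak m_{k-1}\le R^{k-1}$ and the triangle inequality in $\ell^2([L]^{k-1})$. Since $k\ge2$, there is an absolute constant $C_2$ such that
\begin{equation}\label{eq:oneG}
\sum_w\kappa(\cG,w)^2\le\frac{K^{2t+1}R^{k-1}}{n^{k-1}}\;k^{C_2(t+h+1)}\Big(\sum_{g\ge(h-1)_+/2}(k^{C_2}/K)^g\Big)^2 .
\end{equation}

It remains to count the multigraphs with given $k,t,h$. Declare as terminals the vertices $1$ and $2$, the branch vertices, and one vertex on each cycle component. They cut $\cG$ into at most $3t+h+2$ paths. Up to relabeling of the vertices other than $1$ and $2$, $\cG$ is determined by the two terminals and the length of each path. So there are at most $(2k^3)^{3t+h+2}\,n^{k-t-2}$ such multigraphs.

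Multiply \eqref{eq:oneG} by this count and enlarge $C_2$. We obtain
\[
\sum_{|\alpha|\le D}\kappa_\alpha^2\le\frac Kn\sum_{k=2}^{D+1}k^{C_2}R^{k-1}\sum_{t\ge0}\Big(\frac{k^{C_2}K^2}n\Big)^t\sum_{h\ge0}k^{C_2h}\Big(\sum_{g\ge(h-1)_+/2}\Big(\frac{k^{C_2}}K\Big)^g\Big)^2 .
\]
Choose $\delta$ so that $(D+1)^{2C_2+1}=o(n^\eps)$. By A1, the sum over $t$ is at most $2$ for large $n$. The last square is at most $4(k^{C_2}/K)^{(h-1)_+}$, so the sum over $h$ is at most $12k^{C_2}$. Therefore
\[
\Corr_D^2\le\frac{48K}n\sum_{k=2}^{D+1}k^{2C_2}R^{k-1}+o(1/n).
\]
This is $O(K/n)$ if $R<1$. If $R\le1$, it is $o(Kn^{\eps-1})=o(n^{-1/2})$. \qed

\subsection{Proof of Theorem~\ref{th:oracle}}

The moments $\tau(\psi^k(1))$ of the spectral measure are nonnegative. Hence $\overline R$ is also the largest modulus in its support, and $\tau(\psi^k(1))\le\overline R^{\,k}$. Fix $t$ with $1/\overline R<t<1/\sqrt{\overline R}$.

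Let $\Psi(X)=\sum_lQ_lXQ_l$. By the spectral theorem and the convergence $\tr Q_w\to\tau(a_w)$, there is a fixed real polynomial $f$ such that the symmetric matrix $F=f(\Psi)(I)$ satisfies, whp,
\begin{equation}\label{eq:F}
\|F\|\le C,\qquad t\,\tr(F\Psi(F))-\tr F^2\ge c .
\end{equation}
Consider the symmetric operator on $n\times K$ matrices
\[
\mathcal Y(X)=t\sum_lY_lXQ_l-t^2X\sum_lQ_l^2 ,
\]
which the algorithm can compute. Let $\mathcal W$ be the same operator with $W_l$ in place of $Y_l$. Up to an operator of norm $o(1)$, $\mathcal Y(X)=\mathcal W(X)+tV\Psi(V^TX)$.

The operator $\mathcal W$ is regular: its summands are $O(n^{-\eps/2})$, and the covariance of its entries has norm $O(K/n)$. Also,
\[
\EE\mathcal W+\EE(\mathcal W-\EE\mathcal W)^2=t^2\sum_l(\EE W_l^2-I)\otimes Q_l^2
\]
has norm $o(1)$. By (F2), $\lambda_{\max}(\mathcal W)\le1+o_P(1)$.

For a fixed $k$, define
\[
X_0=\sum_{|w|<k}t^{|w|}\Phi_w(W)VFQ_w^T,\qquad b_j=t^{2j}\tr\big(F^2\Psi^j(I)\big).
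\]
By Lemma~\ref{lem:iso}, \eqref{eq:wick} and \eqref{eq:boz}, up to errors of norm $o_P(1)$,
\[
V^T\Phi_u(W)^T\Phi_w(W)V=\delta_{u,w}I,\qquad V^T\Phi_u(W)^TW_l\Phi_w(W)V=(\delta_{u,lw}+\delta_{lu,w})I .
\]
Consequently, again up to $o_P(1)$, we have $V^TX_0=F$ and
\[
K^{-1}\|X_0\|_F^2=\sum_{j=0}^{k-1}b_j,\qquad K^{-1}\langle X_0,\mathcal WX_0\rangle=2\sum_{j=1}^{k-1}b_j-\sum_{j=1}^kb_j .
\]
It follows that
\[
K^{-1}\langle X_0,\mathcal YX_0-X_0\rangle=t\,\tr(F\Psi(F))-\tr F^2-b_k+o_P(1).
\]
Here $b_k\le\|F\|^2(t^2\overline R)^k+o_P(1)$. By \eqref{eq:F}, the right side is at least $c$ whp once $k$ is large. Since $\|X_0\|\le C$ and $\|\mathcal Y\|\le C$, the matrix $X_1=X_0/\|X_0\|_F$ satisfies $\langle X_1,\mathcal YX_1\rangle\ge1+c$ and $X_1X_1^T\preceq(C/K)I$.

The algorithm maximizes $\EE\langle X,\mathcal YX\rangle$ over all distributions of $n\times K$ matrices $X$ such that
\[
\EE\|X\|_F^2=1,\qquad N:=\EE XX^T\preceq(C/K)I .
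\]
This is a semidefinite program in the second moments of $X$, and a small constant accuracy suffices. Its value is at least $1+c$, while $\mathcal W$ contributes at most $1+o_P(1)$. So the solution has $\Tr(V^TNV)=\EE\|V^TX\|_F^2\ge c_1$ for a constant $c_1>0$.

Let $\hU$ consist of the eigenvectors of $N$ with eigenvalues at least $c_1/(2K)$. There are at most $2K/c_1$ of them, and $c_1\le c_1/2+(C/K)\|\hU^TV\|_F^2$. Thus $\hU$ weakly recovers $V$. \qed

\subsection{Proof of Corollary~\ref{cor:meander}}

A word is compatible with two pairings exactly when it is constant on their loops. Hence $\sum_{|w|=2j}\tau(s_w)^2=\mathfrak M_j(L)$ and $R=\lambda^2R_L$. Two equal pairings form $j$ loops, and the number of noncrossing pairings is $4^{j-o(j)}$. This gives $R_L\ge2\sqrt L$.

Next, $\|\sum_l\ell_l\otimes\ell_l\|=\sqrt L$ and $\|\sum_l\ell_l\otimes\ell_l^*\|^2=\|\sum_l\ell_l\ell_l^*\|=1$. The operator $\sum_ls_l\otimes s_l$ is the sum of these two operators and their adjoints, so $R_L\le2\sqrt L+2$.

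Counting noncrossing pairings gives $\tau(\psi^2(1))=\lambda^4(L^2+L)$ and $\tau(\psi^3(1))=\lambda^6(L^3+2L^2+2L)$. The ratio of the third moment to the second is at most $\overline R$, and it exceeds $\lambda^2(L+1)$. Finally, $L+1>2\sqrt L+2$ for $L\ge6$. \qed

\subsection{Proofs of supplementary lemmas}\label{sec:lemmas}

\noindent{\bf Proof of Lemma~\ref{lem:basic}.}
(a) We have $\EE Y_l=(K/n)\off(ZQ_lZ^T)$. Take $\widetilde Q_l=\Delta Q_l\Delta$ with $\Delta=(KZ^TZ/n)^{1/2}=I+o(1)$. The rows of $V$ have squared norm at most $CK/n$.

(b) The bounds on entries and variances follow from A2 and $\rho_l\le1/2$. Write $P_{ij}=B_l(z_i,z_j)$, so that
\[
P_{ij}(1-P_{ij})=\sigma_l^2+(1-2\rho_l)(P_{ij}-\rho_l)-(P_{ij}-\rho_l)^2 .
\]
Balance and $Q_l\one=0$ give $\sum_j(P_{ij}-\rho_l)=o(n\rho_l)$. The bound on $\|Q_l\|$ gives $\sum_j(P_{ij}-\rho_l)^2\le CK\sigma_l^2$. Sum over $j\ne i$ and divide by $n\sigma_l^2$.

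(c) Suppose that the bound fails for some models of sizes $n_1<n_2<\cdots$. We may assume that $n_j\ge2n_{j-1}$. For each $N\in(n_{j-1},n_j]$, take an independent copy of the $j$-th model. By (b), this sequence satisfies the hypotheses of (F1). The failure probabilities have an infinite sum, so the second Borel--Cantelli lemma contradicts (F1).

(d) Put $\beta_l=\one^TY_l\one/n$, so that $\hat\rho_l-\rho_l=\beta_l\sigma_l\sqrt n/(n-1)$. The vector $V^T\one/\sqrt n$ is within $o(1)$ of $\one/\sqrt K$, which $Q_l$ annihilates. Also, $\one^TW_l\one/n$ has variance $O(1/n)$. Hence $\beta_l=o_P(1)$, and the claim holds with $\gamma_l=\sigma_l/\hat\sigma_l$. \qed

\medskip\noindent{\bf Proof of Lemma~\ref{lem:iso}.}
For the first claim it suffices to take $p(W)=W_w$ with $|w|=k\ge1$. Expand $\EE W_w$ over walks whose steps are colored by $w$. Only walks that use each of their colored edges at least twice contribute.

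Consider a walk shape with $v$ vertices and $r$ distinct colored edges, so that $v\le r+1$ and $2r\le k$. By Lemma~\ref{lem:basic}(b), it contributes at most $Cn^{v-1-r}n^{-\eps(k-2r)/2}$ to any absolute row or column sum. This is $o(1)$ unless the walk traverses every edge of a tree exactly twice. Such walks are closed, and their shapes correspond to the noncrossing pairings that respect $w$. Summing variances from the leaves inward, each such shape contributes $1+o(1)$ to every diagonal entry. Thus $\|\EE W_w-\tau(s_w)I\|=o(1)$.

Since $\|VV^T\|_\infty\le CK/n$,
\[
\EE\|V^T(W_w-\EE W_w)V\|_F^2\le\frac{CK^2}{n^2}\sum_{i,j,i',j'}\big|\Cov\big(W_w(i,j),W_w(i',j')\big)\big| .
\]
Two walks contribute only if they share a colored edge and together use every edge at least twice. Their union is connected, so each joint shape contributes at most $Cn^{v-r}\le Cn$. The right side is $O(K^2/n)=o(1)$, which proves the first claim.

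For the second claim, write $\approx$ for equality up to norm $o_P(1)$. We show by induction on $|w|$ that
\begin{equation}\label{eq:ind}
\Phi_w(Y)V\approx\sum_{w=uu'}\Phi_u(W)VQ_{u'},
\end{equation}
where the sum runs over all splittings of $w$ into a prefix and a suffix. The case $w=\emptyset$ is trivial. By the first claim, $V^T\Phi_u(W)V\approx0$ for $u\ne\emptyset$. Multiplying \eqref{eq:ind} by $Y_l\approx W_l+VQ_lV^T$ therefore gives
\[
Y_l\Phi_w(Y)V\approx VQ_{lw}+\sum_{w=uu'}W_l\Phi_u(W)VQ_{u'} .
\]
Apply \eqref{eq:wick} to $W_l\Phi_u(W)$. By induction, the correction terms add up to $\one\{w_1=l\}\Phi_{w_2\cdots w_{|w|}}(Y)V$, up to $o_P(1)$. Moving them to the left gives \eqref{eq:ind} for $lw$. Finally, multiply \eqref{eq:ind} by $V^T$. \qed

\medskip\noindent{\bf Proof of Lemma~\ref{lem:cum}.}
The cumulant equals
\[
\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{S\in\pi}\EE\prod_{b\in S}F_b ,
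\]
where $\pi$ runs over the partitions of the set of blocks. Let $\Gamma_S$ be the graph of the links created by $S$. Each vertex has the same degree in $\Gamma_S$ as among the edges of $\cG$ covered by $S$. A vertex of degree one makes the expectation vanish. So, in a nonzero term, every segment lies within one part of $\pi$. The coefficients of such terms sum in absolute value to at most $d^d$.

Let the rank of a graph be its number of vertices minus its number of components. Let $\beta_S$ be the number of vertices of degree at least three in $\Gamma_S$. We claim that
\[
\Big|\EE\prod_{b\in S}F_b\Big|\le2^{\beta_S}K^{-\rank\Gamma_S}.
\]
Indeed, $\EE_zH(a,z)H(z,a')=H(a,a')/K$. Averaging out a loopless vertex of degree two therefore gives a factor $1/K$, lowers the rank by one, and preserves all other degrees. When no such vertex remains, each component is a single vertex or has minimum degree at least three. Bound the links outside a spanning forest by $1$, and remove leaves of the forest using $\EE_z|H(a,z)|\le2/K$. This proves the claim.

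The degrees of the branch vertices of $\cG$ sum to at most $6t$, so $\sum_S\beta_S\le2t$. Rank is subadditive, so $\sum_S\rank\Gamma_S\ge v-q$. The lemma follows. \qed

\medskip\noindent{\bf Proof of Lemma~\ref{lem:unfold}.}
Replacing $\mu_l$ by $|\mu_l|$ changes only the signs of the numbers $\tau(a_w)$. So we may assume that $\mu_l\ge0$.

Fix a connected diagram of defect $g$ and a spanning tree $\mathcal T$ of its quotient. Exactly $g$ pairs lie outside $\mathcal T$; call their $2g$ edges \emph{exceptional}. A walk in $\cG$ that avoids exceptional edges projects to a walk in $\mathcal T$. A paired edge crosses an edge of $\mathcal T$, and a singleton stays in place. We repeatedly use the fact that a closed walk in a tree crosses every edge an even number of times.

Suppose that a cycle component of $\cG$ has no exceptional edge. It projects to a closed walk, so it contains both edges of every pair that it meets. Since the quotient is connected, this cycle is all of $\cG$. Hence $h\le\max(1,2g)$, which proves the first claim.

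Delete the exceptional edges from the segments. If $\cG$ is one cycle without exceptional edges, cut it anywhere. This leaves at most $3t+2g+1$ paths, which we call \emph{arcs}. Together, their projections cross each edge of $\mathcal T$ exactly twice. So an even number of arc ends project to each vertex of $\mathcal T$. The arcs can therefore be oriented and chained into sequences that project to closed walks.

Each of these closed walks contains both edges of a pair or neither. The two edges of a pair cross their edge of $\mathcal T$ in opposite directions. Since that edge has distinct endpoints, the diagram matches the tail of each of the two edges to the head of the other. The stretch between the two crossings is itself a closed walk, so no two pairs interlace.

List the closed walks one after another. Then append each exceptional pair as two consecutive one-edge arcs, oriented so that tails are again matched to heads. The result is an ordering and orientation of all $k$ edges, which we call an \emph{itinerary}. In this ordering the diagram is a noncrossing partition into singletons and pairs. That partition and the itinerary together determine the diagram.

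An itinerary consists of at most $3t+4g+1$ arcs. The interior vertices of an arc have degree two in $\cG$, so an arc is determined by its first oriented edge and its length. Hence all itineraries lie in a set $\mathcal I$ that does not depend on $w$, with $|\mathcal I|\le(3k^2)^{3t+4g+1}$.

For $\iota\in\mathcal I$, let $\iota(w)$ be the word obtained by reading the colors along $\iota$ and skipping $e_0$. The total weight of all noncrossing partitions of this word into singletons and pairs is $\tau(a_{\iota(w)})$. All weights are nonnegative, so
\[
N_g(w)\le\sum_{\iota\in\mathcal I}\tau(a_{\iota(w)}).
\]
Each map $w\mapsto\iota(w)$ is a bijection of $[L]^{k-1}$. Each summand therefore has $\ell^2$ norm $\mathfrak m_{k-1}^{1/2}$ as a function of $w$, and the triangle inequality completes the proof. \qed

\end{document}
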